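\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{assumption}[equation]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\CCV}{\mathsf{CCV}}
\newcommand{\NP}{\textsf{NP-OGD}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{An Elementary Analysis of Nested Projections\\ in Constrained Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in which an adversary reveals a loss and a constraint after each action. Sarkar and Sinha proved that, in fixed dimension, nested projected online gradient descent (\NP) keeps both the $\Reg$ and the cumulative constraint violation ($\CCV$) at $O(\sqrt T)$ for convex losses and at $O(\log T)$ for strongly convex losses. Their proof lifts the iterates to a non-Euclidean space and invokes the theorem of Stepanov and Teplitskaya on self-contracted curves in arbitrary norms. We prove the same result, for the same algorithm and step sizes, replacing both the lifting and that theorem by about one page of Euclidean geometry. The only facts quoted are the projection theorem and Carath\'eodory's theorem. The proof adapts the separating-direction argument for Euclidean self-contracted curves so that it tolerates arbitrary gradient steps: the rounds are covered by at most $(8d+1)^d$ classes, and within each class the violation is bounded by a telescoping sum. The dimension-dependent constant becomes explicit, and an optional refinement lowers it to $100\,d^{7/2}4^d$.
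\end{abstract}

\tableofcontents

\section{Introduction}

Constrained Online Convex Optimization (\textsf{COCO}) models repeated decisions whose costs and constraints are known only afterwards. In round $t\in[T]$, a learner picks a point $x_t$ in a closed convex set $\mathcal X\subseteq\RR^d$ of diameter $D$. An adversary then discloses a convex loss $f_t$ and a quasi-convex constraint function $g_t$, both $G$-Lipschitz on $\mathcal X$. Throughout, $\|\cdot\|$ is the Euclidean norm. The actions that meet the first $t$ constraints form the sets
\[
 S_0:=\mathcal X,\qquad S_t:=\{x\in S_{t-1}: g_t(x)\le 0\},
\]
which are closed, convex and nested.

\begin{assumption}[Common Feasibility]\label{ass:feas}
The set $S_T$ is nonempty.
\end{assumption}

The learner wants to keep two quantities small:
\[
 \Reg_T:=\sum_{t=1}^T f_t(x_t)-\min_{x\in S_T}\sum_{t=1}^T f_t(x),
 \qquad
 \CCV_T:=\sum_{t=1}^T \big(g_t(x_t)\big)_+,
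\]
where $(z)_+:=\max(0,z)$. The \NP{} algorithm updates $x_{t+1}=\Pi_{S_t}(x_t-e_t)$, where $e_t$ is a scaled subgradient of $f_t$ and $\Pi$ is the Euclidean projection. Its regret is handled by the textbook analysis, and its $\CCV$ is at most $G$ times the distance it travels. The difficulty in the main theorem of Sarkar and Sinha~\cite{SS26} therefore lies in the movement bound
\begin{equation}\label{eq:move}
 \sum_{t=1}^T\|x_{t+1}-x_t\|\le C_d\Big(D+\sum_{t=1}^T\|e_t\|\Big),
\end{equation}
with $C_d$ depending on $d$ alone. They deduce it from the main result of a 27-page paper of Stepanov and Teplitskaya~\cite{ST17}.

\paragraph{Key proof ideas:}
Look at the later iterates from $x_t$. Call one of them \emph{far} if its distance from $x_t$ exceeds $4d$ times the total length of the gradient steps taken in between. The distance to an iterate that is not far is charged to those steps. The far iterates lie in directions whose pairwise angles are at most slightly obtuse, so one short integer vector $w$ points towards all of them. For the rounds that share a vector $w$, the projection costs are then bounded by a telescoping sum, and the number of possible $w$ depends only on $d$.

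\subsection{Main Results}

\paragraph{1. A direct proof of the movement bound:}
Lemma~\ref{lem:move} proves \eqref{eq:move} with $C_d=(8d+1)^{d+2}$, for arbitrary nested closed convex sets and arbitrary vectors $e_t$. The argument stays in $\RR^d$ and uses only finite sums. It quotes no result on the length of curves.

\paragraph{2. The guarantees for \NP:}
Theorem~\ref{thm:main} recovers both parts of the main theorem of~\cite{SS26}, including quasi-convex constraints and step sizes that do not depend on $T$. The lower bounds and the results on experts in~\cite{SS26} are separate statements, which we do not revisit. Table~\ref{tab:comp} compares the available arguments.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Applies to} & \textbf{Geometric tool} & \textbf{Factor in $d$}\\
\midrule
\cite{SS26} & \NP & Finite length in any norm \cite{ST17} & Unspecified\\
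\cite{SC26} & Other \textsf{COCO} algorithms & Nested convex-body chasing & Polynomial\\
\cite{RL26} & Self-contracted sequences & Separating direction, finite net & $d^{O(d)}$\\
\textbf{This paper} & \NP & Carath\'eodory's theorem & $(8d+1)^{d+2}$\\
\bottomrule
\end{tabular}
\caption{Movement bounds and the tools behind them.}
\label{tab:comp}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:related} describes earlier work and what we take from it. Section~\ref{sec:prelim} states the two quoted facts and proves a lemma on unit vectors. Section~\ref{sec:main} proves the movement bound and the main theorem, and Section~\ref{sec:concl} concludes. The Appendix contains the standard regret calculation and an improvement of $C_d$ on which nothing else depends.

\section{Related work}\label{sec:related}

Sinha and Vaze~\cite{SV24} obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ $\CCV$ for convex losses, and $O(\log T)$ regret with $O(\sqrt{T\log T})$ $\CCV$ for strongly convex losses. Vaze and Sinha~\cite{VS25} studied projection onto the sets $S_t$ and gave an instance-dependent $\CCV$ bound. The worst-case guarantees reproved here are due to Sarkar and Sinha~\cite{SS26}. We keep their reduction of the $\CCV$ to movement and their approximate self-contraction inequality~\eqref{eq:fejer}, each of which we derive in two lines.

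Sarkar and Chakrabartty~\cite{SC26} later matched these rates in $T$ with polynomial dependence on $d$. Their algorithms call a nested convex-body chaser and compute constrained minimizers of the cumulative loss, and their regret bounds depend on $d$. Their results thus do not cover Theorem~\ref{thm:main}. For \NP{} with convex losses, Balasundaram, Mahendran and Vaze proved an $O(T^{1/3})$ $\CCV$ bound in the plane~\cite{BMV26a} and an $\Omega(T^{(d-1)/(2d)})$ lower bound in dimension $d$~\cite{BMV26b}.

Our geometric ingredients come from the Euclidean theory of \emph{self-contracted} curves, meaning those with $\|x_j-x_k\|\le\|x_t-x_k\|$ for $t\le j\le k$. Manselli and Pucci~\cite{MP91} bounded the length of Lipschitz curves of this kind using the mean width. Daniilidis, David, Durand-Cartagena and Lemenant~\cite{DDDL15} removed the regularity assumption, with the help of a hemisphere lemma for almost non-obtuse sets of directions. Daniilidis, Deville and Durand-Cartagena~\cite{DDD18} treated continuous curves that satisfy the inequality up to an error $\lambda\|x_j-x_t\|$ with $\lambda<1/d$. They proved a hemisphere lemma by Carath\'eodory's theorem and summed widths over a finite net of directions. Our Lemma~\ref{lem:hemi} is a quantitative version of their Lemma~3.1, with integer rounding in place of the net. The closest argument to ours is that of Richt\'arik and Li~\cite[Theorem~4.4]{RL26}, who bound the length of a Euclidean self-contracted sequence by choosing a separating direction at each index and summing over a finite net. When all $e_t$ vanish, our proof is a variant of theirs.

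These Euclidean results do not apply directly to \NP, whose gradient steps may move the iterates back and forth along a segment. The lifted sequence of~\cite{SS26} is self-contracted for the norm $\|(x,r)\|_\oplus=\|x\|+|r|$, but in general not for the Euclidean one, which is why~\cite{ST17} is used there. What we add is the restriction to far iterates. It lets the Euclidean argument absorb arbitrary perturbations, so that no other norm is needed.

\section{Preliminaries}\label{sec:prelim}

We use two textbook facts from convex analysis; see, e.g., \cite{Ber09}.

\begin{theorem}[Projection theorem]\label{thm:proj}
Let $C\subseteq\RR^d$ be nonempty, closed and convex. Each $z\in\RR^d$ has a unique nearest point $\Pi_C(z)$ in $C$, and $\ip{z-\Pi_C(z)}{x-\Pi_C(z)}\le0$ for all $x\in C$. Moreover, $\|\Pi_C(y)-\Pi_C(z)\|\le\|y-z\|$ for all $y,z\in\RR^d$.
\end{theorem}

\begin{theorem}[Carath\'eodory]\label{thm:cara}
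Each point in the convex hull of $A\subseteq\RR^d$ is a convex combination of $d+1$ points of $A$, not necessarily distinct.
\end{theorem}

Together they show that a set of almost non-obtuse directions lies in an open half-space with a short integer normal.

\begin{lemma}[Integer hemisphere lemma]\label{lem:hemi}
Let $A$ be a finite set of unit vectors in $\RR^d$ with $\ip ab\ge-\frac1{4d}$ for all $a,b\in A$. Then some $w\in\mathbb Z^d$ with $\|w\|\le4d$ satisfies $\ip wa\ge1$ for all $a\in A$.
\end{lemma}

\begin{proof}
If $A$ is empty, take $w=0$. Otherwise let $p$ be the projection of the origin onto the convex hull of $A$, and write it as a convex combination $p=\sum_{i=0}^d\lambda_ia_i$ with $a_i\in A$. Then
\[
 \|p\|^2=\sum_{i,j}\lambda_i\lambda_j\ip{a_i}{a_j}
 \ge\sum_{i=0}^d\lambda_i^2-\frac1{4d}
 \ge\frac1{d+1}-\frac1{4d}\ge\frac1{4d}.
\]
Theorem~\ref{thm:proj} gives $\ip pa\ge\|p\|^2$ for all $a\in A$. Hence the unit vector $u:=p/\|p\|$ satisfies
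\begin{equation}\label{eq:margin}
 \ip ua\ge\frac1{2\sqrt d}\qquad\text{for all }a\in A.
\end{equation}
Obtain $w$ by rounding each coordinate of $4du$ towards zero. Then $\|w\|\le4d$ and $\|w-4du\|\le\sqrt d$, so $\ip wa\ge2\sqrt d-\sqrt d\ge1$.
\end{proof}

\section{Analysis of Nested Projected OGD}\label{sec:main}

Algorithm~\ref{alg:np} is the method analyzed in~\cite{SS26}. As in that paper, the Lipschitz assumption on $f_t$ is understood to mean that the subgradients used satisfy $\|h_t\|\le G$.

\begin{algorithm}[H]
\caption{\NP}\label{alg:np}
\begin{algorithmic}[1]
\Require A point $x_1\in\mathcal X=S_0$ and positive step sizes $\eta_1,\eta_2,\dots$
\For{$t=1,\dots,T$}
 \State Play $x_t$, then receive $f_t$ and $g_t$.
 \State $S_t\gets\{x\in S_{t-1}:g_t(x)\le0\}$.
 \State $x_{t+1}\gets\Pi_{S_t}(x_t-\eta_th_t)$, where $h_t\in\partial f_t(x_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

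\subsection{Bounding the Movement by Telescoping}

The losses play no role in this subsection.

\begin{lemma}[Movement bound]\label{lem:move}
Let $K_0\supseteq K_1\supseteq\dots\supseteq K_T$ be nonempty closed convex sets in $\RR^d$, where $K_0$ has diameter $D$. Given $x_1\in K_0$ and any $e_1,\dots,e_T\in\RR^d$, put $x_{t+1}:=\Pi_{K_t}(x_t-e_t)$. Then
\[
 \sum_{t=1}^T\|x_{t+1}-x_t\|\le C_d\Big(D+\sum_{t=1}^T\|e_t\|\Big),
 \qquad C_d:=(8d+1)^{d+2}.
\]
\end{lemma}

\paragraph{Proof outline:}
Up to $\|e_t\|$, the movement in round $t$ is at most $\dist(x_t,K_t)$. We say that a vector serves a round if it points towards all far iterates. Step~1 shows that each round is served by a short integer vector. Step~2 bounds the total cost of the rounds served by one vector, and Step~3 sums over the vectors.

\begin{proof}
Put $m:=4d$, $\sigma_t:=\sum_{r<t}\|e_r\|$ and $\sigma:=\sigma_{T+1}$. For $t<s\le T+1$, say that $s$ is \emph{far from} $t$ if
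\[
 \|x_s-x_t\|>m(\sigma_s-\sigma_t).
\]
In that case $x_s\neq x_t$. Say that $w\in\RR^d$ \emph{serves} round $t\in[T]$ if
\[
 \ip{w}{x_s-x_t}\ge\|x_s-x_t\|\qquad\text{for every $s$ far from $t$.}
\]

\emph{Step 1: every round is served by some $w\in\mathbb Z^d$ with $\|w\|\le4d$.}
For $r<k$ we have $x_k\in K_r$, so Theorem~\ref{thm:proj} gives $\|x_{r+1}-x_k\|\le\|x_r-e_r-x_k\|\le\|x_r-x_k\|+\|e_r\|$. Summing over $t\le r<j$,
\begin{equation}\label{eq:fejer}
 \|x_j-x_k\|\le\|x_t-x_k\|+\sigma_j-\sigma_t\qquad(t<j\le k).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:fejer},
\begin{align*}
 \ip{x_j-x_t}{x_k-x_t}
 &=\|x_k-x_t\|^2-\ip{x_k-x_j}{x_k-x_t}\\
 &\ge\big(\|x_k-x_t\|-\|x_k-x_j\|\big)\|x_k-x_t\|
 \ \ge\ -(\sigma_j-\sigma_t)\|x_k-x_t\|.
\end{align*}
If $j$ is far from $t$, the right side is at least $-\frac1m\|x_j-x_t\|\,\|x_k-x_t\|$. Hence any two elements of
\[
 A_t:=\Big\{\frac{x_s-x_t}{\|x_s-x_t\|}: s\text{ is far from }t\Big\}
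\]
have inner product at least $-1/m$. Lemma~\ref{lem:hemi}, applied to $A_t$, gives the required $w$.

\emph{Step 2: the rounds served by one vector are cheap.}
If $w$ serves $t$, then for \emph{every} $s$ with $t<s\le T+1$,
\begin{equation}\label{eq:key}
 \dist(x_t,K_t)\le\|x_s-x_t\|\le\ip{w}{x_s-x_t}+(1+\|w\|)\,m\,(\sigma_s-\sigma_t).
\end{equation}
The first inequality holds because $x_s\in K_t$. The second holds by definition if $s$ is far from $t$. Otherwise it follows from $\|x_s-x_t\|-\ip w{x_s-x_t}\le(1+\|w\|)\|x_s-x_t\|$ and $\|x_s-x_t\|\le m(\sigma_s-\sigma_t)$.

Let $t_1<\dots<t_n$ be the rounds served by $w$, and put $t_{n+1}:=T+1$. Add up \eqref{eq:key} over the pairs $(t,s)=(t_i,t_{i+1})$. The right side telescopes, and $\|x_{T+1}-x_{t_1}\|\le D$, so
\begin{equation}\label{eq:class}
 \sum_{t\text{ served by }w}\dist(x_t,K_t)\le\|w\|D+(1+\|w\|)\,m\,\sigma.
\end{equation}

\emph{Step 3: summing over $w$.}
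At most $(8d+1)^d$ integer vectors have norm at most $4d$. By Step~1 and \eqref{eq:class},
\[
 \sum_{t=1}^T\dist(x_t,K_t)\le(8d+1)^d\cdot4d(4d+1)\,(D+\sigma)\le(C_d-1)(D+\sigma).
\]
Finally, $\|x_{t+1}-\Pi_{K_t}(x_t)\|\le\|e_t\|$ by Theorem~\ref{thm:proj}, so $\|x_{t+1}-x_t\|\le\dist(x_t,K_t)+\|e_t\|$. Summing over $t$ proves the lemma.
\end{proof}

\subsection{$\Reg$ and $\CCV$ Guarantees}

We return to Algorithm~\ref{alg:np}, under Assumption~\ref{ass:feas}. The first lemma is the usual estimate for online gradient descent~\cite{Zin03,HAK07}. Appendix~\ref{app:regret} gives its short proof.

\begin{lemma}[$\Reg$ bound]\label{lem:regret}
Let every $f_t$ be $\mu$-strongly convex, where $\mu=0$ is allowed, and put $1/\eta_0:=0$. Then
\[
 \Reg_T\le\frac{D^2}2\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\mu\Big)_++\frac{G^2}2\sum_{t=1}^T\eta_t.
\]
\end{lemma}

\begin{lemma}[$\CCV$ bound]\label{lem:ccv}
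For any positive step sizes, $\CCV_T\le C_dG\big(D+G\sum_{t=1}^T\eta_t\big)$.
\end{lemma}

\begin{proof}
As $g_t$ is $G$-Lipschitz and $g_t(x_{t+1})\le0$, we have $(g_t(x_t))_+\le G\|x_{t+1}-x_t\|$. Apply Lemma~\ref{lem:move} with $K_t=S_t$ and $e_t=\eta_th_t$, for which $\|e_t\|\le G\eta_t$.
\end{proof}

The main theorem of~\cite{SS26} now follows.

\begin{theorem}[Guarantees for \NP]\label{thm:main}
Let the losses be convex and $G$-Lipschitz, let the constraint functions be quasi-convex and $G$-Lipschitz, and let Assumption~\ref{ass:feas} hold. Put $C_d=(8d+1)^{d+2}$.
\begin{enumerate}
\item With $\eta_t=\frac D{G\sqrt t}$, Algorithm~\ref{alg:np} satisfies
\[
 \Reg_T\le\frac32GD\sqrt T,\qquad \CCV_T\le C_dG\big(D+2D\sqrt T\big).
\]
\item If the losses are $\mu$-strongly convex with $\mu>0$, then with $\eta_t=\frac1{\mu t}$ it satisfies
\[
 \Reg_T\le\frac{G^2}{2\mu}(1+\log T),\qquad
 \CCV_T\le C_dG\Big(D+\frac G\mu(1+\log T)\Big).
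\]
\end{enumerate}
\end{theorem}

\begin{proof}
In part~1, take $\mu=0$. The first sum in Lemma~\ref{lem:regret} telescopes to $1/\eta_T=G\sqrt T/D$, and $\sum_t\eta_t\le2D\sqrt T/G$. In part~2, every term of that sum is zero, and $\sum_t\eta_t\le(1+\log T)/\mu$. Substitute these values into Lemmas~\ref{lem:regret} and~\ref{lem:ccv}.
\end{proof}

\section{Conclusion and an Open Problem}\label{sec:concl}

The guarantees of \NP{} do not require the theory of self-contracted curves in general norms. Once the iterates that are not far have been charged to the gradient steps, a Euclidean hemisphere lemma and a telescoping sum suffice. The proof uses only the total length of those steps. We do not know whether, in fixed dimension and for convex losses, their individual smallness can be used to bring the $O(\sqrt T)$ $\CCV$ bound down to the $\Omega(T^{(d-1)/(2d)})$ lower bound of~\cite{BMV26b}.

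\begin{thebibliography}{99}
\small

\bibitem{BMV26a} H.~Balasundaram, K.~K.~Mahendran and R.~Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

\bibitem{BMV26b} H.~Balasundaram, K.~K.~Mahendran and R.~Vaze. Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.

\bibitem{Ber09} D.~P.~Bertsekas. \emph{Convex Optimization Theory}. Athena Scientific, 2009.

\bibitem{DDDL15} A.~Daniilidis, G.~David, E.~Durand-Cartagena and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{DDD18} A.~Daniilidis, R.~Deville and E.~Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637, 2018.

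\bibitem{HAK07} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem{MP91} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem{RL26} P.~Richt\'arik and H.~Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.

\bibitem{RS57} C.~A.~Rogers and G.~C.~Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8:220--233, 1957.

\bibitem{SC26} D.~Sarkar and A.~Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

\bibitem{SS26} D.~Sarkar and A.~Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026.

\bibitem{SV24} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.

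\bibitem{ST17} E.~Stepanov and Y.~Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.}, 96:455--481, 2017.

\bibitem{VS25} R.~Vaze and A.~Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. arXiv preprint, 2025.

\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

\begin{proof}
Let $x^\star\in S_T$ and $\delta_t:=\|x_t-x^\star\|^2$. As $x^\star\in S_t$, Theorem~\ref{thm:proj} gives
\[
 \delta_{t+1}\le\|x_t-\eta_th_t-x^\star\|^2\le\delta_t-2\eta_t\ip{h_t}{x_t-x^\star}+\eta_t^2G^2.
\]
Together with $\mu$-strong convexity, this yields
\[
 f_t(x_t)-f_t(x^\star)\le\ip{h_t}{x_t-x^\star}-\frac\mu2\delta_t
 \le\frac{\delta_t-\delta_{t+1}}{2\eta_t}-\frac\mu2\delta_t+\frac{G^2}2\eta_t.
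\]
Sum over $t\in[T]$. For $t\le T$ the coefficient of $\delta_t$ is $\frac12\big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\mu\big)$, and the coefficient of $\delta_{T+1}$ is negative. The lemma follows from $0\le\delta_t\le D^2$.
\end{proof}

\subsection{A Single-Exponential Constant}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that $C_d$ improves if the integer vectors are replaced by one random vector. We use the Rogers--Shephard inequality~\cite{RS57}: every compact convex set $Q\subseteq\RR^d$ satisfies $\vol(Q-Q)\le\binom{2d}d\vol(Q)\le4^d\vol(Q)$. For exactly self-contracted curves, we recall informal reports of single-exponential length bounds by Angel, Bubeck, Merch\'an and Nazarov. We have no written reference for them and claim no priority in that case.

\begin{theorem}[Improved constant]
Lemma~\ref{lem:move}, and hence Theorem~\ref{thm:main}, also holds with $C_d=100\,d^{7/2}4^d$.
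\end{theorem}

\begin{proof}
Use the definitions in the proof of Lemma~\ref{lem:move} with $m:=4d^2$. The bound $-1/m$ on inner products in $A_t$ and inequality \eqref{eq:class} were derived without using the value of $m$. Let $B$ be the closed unit ball, and put $\kappa:=1/(4d^{3/2})$ and $R:=(1+1/d)/\kappa\le8d^{3/2}$. We claim that a uniformly random $w\in RB$ serves any given round $t$ with probability at least $4^{-d}/\mathrm e$.

This is clear if $A_t$ is empty. Otherwise take a unit vector $u$ satisfying \eqref{eq:margin} for $A=A_t$. For $a,b\in A_t$,
\[
 \ip{a+\kappa u}{b+\kappa u}\ge-\frac1{4d^2}+\frac\kappa{\sqrt d}=0.
\]
So the closed convex cone $C$ generated by $A_t+\kappa u$ is contained in its dual cone $C^*:=\{y:\ip yc\ge0\text{ for all }c\in C\}$. Put $Q:=C^*\cap B$.

Let $y\in B$ and $c:=\Pi_C(y)$. Theorem~\ref{thm:proj}, applied to the points of $c+C\subseteq C$, gives $c-y\in C^*$. As $0\in C$, both $c$ and $c-y$ have norm at most $\|y\|$. Thus $y=c-(c-y)\in Q-Q$. This proves $B\subseteq Q-Q$, and therefore $\vol(Q)\ge4^{-d}\vol(B)$.

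For $q\in Q$ and $a\in A_t$ we have $\ip qa\ge-\kappa\ip qu\ge-\kappa$, while $\ip{u/d}a\ge2\kappa$ by \eqref{eq:margin}. Hence every vector in $(Q+u/d)/\kappa$ serves $t$. This set lies in $RB$ and occupies a fraction at least $4^{-d}(1+1/d)^{-d}\ge4^{-d}/\mathrm e$ of its volume, which proves the claim.

Taking expectations in \eqref{eq:class} now gives
\[
 \frac{4^{-d}}{\mathrm e}\sum_{t=1}^T\dist(x_t,K_t)\le RD+(1+R)m\sigma\le36\,d^{7/2}(D+\sigma).
\]
As in Step~3, the movement is at most $\sum_t\dist(x_t,K_t)+\sigma$. Since $36\mathrm e<98$, the theorem follows.
\end{proof}

\end{document}
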